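\documentclass[12pt]{article}
\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On a short proof of local stability of a geometrical algorithm for statistical manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Akaho, Hino and Murata that their geometrical projection algorithm is locally stable below an explicit learning rate. The proof estimates one update by the Cauchy--Schwarz inequality, for any number $K$ of basis points at once. It also replaces the factor $K$ in their bound by $K-1$, which is best possible.
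\end{abstract}

\section{Introduction}

In information geometry, fitting a model to data is described as projecting a point onto a submanifold \cite{amari2016}. When the submanifold is flat, the projection is characterized by a Pythagorean relation among divergences. This paper concerns an algorithm that corrects the weights of $K$ basis points according to the failure of that relation, and thus needs no derivatives of the divergence.

Takano et al.~\cite{takano2016} introduced the algorithm for nonparametric e-mixtures. Akaho et al.~\cite{akaho2019} formulated it on dually flat manifolds, and their main theorem gives a learning rate below which it is locally stable. Their proof, the only one we know of, first treats $K=2$. It then passes stability through four auxiliary algorithms and identifies the last of them with the original one to first order.

The first contribution of this paper is a direct proof, contained in Sec.~\ref{sec:stability}, which needs neither the two-point case nor any auxiliary algorithm. As in the textbook analysis of gradient descent \cite{nesterov2004}, we expand the squared error after one step and show that the cross term outweighs the squared step. The second contribution is a by-product: the argument gives a better bound for $K>2$, which was asked for in the appendix of \cite{akaho2019}.

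\section{Geometrical algorithm}

\subsection{Projection in a dually flat manifold}

We first fix the notation; see \cite{amari2016} for background. Let $S$ be a dually flat manifold with a $\nabla$-affine coordinate $\theta$, a dual affine coordinate $\eta$, and potentials $\psi,\phi$ such that
\begin{equation}\label{eq:legendre}
 \theta=\frac{\partial\phi}{\partial\eta},\qquad \psi(\theta)+\phi(\eta)=\theta\cdot\eta .
\end{equation}
The canonical divergence is
\begin{equation}\label{eq:D}
 D(p,q)=\psi(\theta(q))+\phi(\eta(p))-\theta(q)\cdot\eta(p).
\end{equation}
In the coordinate $\eta$, the Riemannian (Fisher) metric is the positive definite matrix $\partial\theta/\partial\eta$.

Take $p_1,\ldots,p_K\in S$, not all equal, and let $\tilde M$ consist of the points whose $\eta$-coordinate is an affine combination of the $\eta(p_k)$. The $\nabla$-projection $q^*\in\tilde M$ of a point $q\in S$ is defined by the orthogonality condition
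\begin{equation}\label{eq:orth}
 (\theta(q)-\theta(q^*))\cdot(\eta(p)-\eta(p'))=0\qquad\text{for all }p,p'\in\tilde M.
\end{equation}
The dual projection is covered by interchanging $\theta$ and $\eta$. We keep the standing assumption of \cite{akaho2019}.

\begin{assumption}\label{as:pos}
We have $\eta(q^*)=\sum_k w_k^*\eta(p_k)$, where $\sum_k w_k^*=1$ and every $w_k^*$ is positive.
\end{assumption}

Throughout, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the inner product and norm given by the metric at $q^*$.

\subsection{The algorithm and its local stability}

Let $f$ be a positive, strictly increasing function with $f(0)=1$, differentiable at $0$. The number $f'(0)\ge0$ is the learning rate. Positive weights $\w=(w_1,\ldots,w_K)$ with sum one determine an estimate $\hat q$ by $\eta(\hat q)=\sum_k w_k\eta(p_k)$. Algorithm A($K$) of \cite{akaho2019} repeats the update $\w\mapsto\w^+$, where
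\begin{equation}\label{eq:alg}
 \gamma_k=D(\hat q,q)+D(p_k,\hat q)-D(p_k,q),\qquad
 w_k^+=\frac{w_kf(\gamma_k)}{Z},\qquad Z=\sum_l w_lf(\gamma_l).
\end{equation}

Let $x=\eta(\hat q)-\eta(q^*)$ be the perturbation from the solution, and let $x^+$ be its value after the update. If $x=0$, all $\gamma_k$ vanish (see (\ref{eq:exact}) below) and the weights do not move. As in \cite{akaho2019}, the algorithm is called \emph{locally stable} if it reduces every sufficiently small perturbation:
\begin{equation}\label{eq:stable}
 \|x^+\|<\|x\|\qquad\text{for all $\w$ close enough to $\w^*$ with $x\ne0$}.
\end{equation}
For $K=2$ this is exactly the condition $|w_1^+-w_1^*|<|w_1-w_1^*|$ used there. For $K>2$ the norm is left unspecified in \cite{akaho2019}; we return to this point in Sec.~\ref{sec:norm}.

The bound of \cite{akaho2019} involves the metric $g(w_k^*)$ at $q^*$ of the $\eta$-straight line through $q^*$ and $p_k$, parametrized by the weight of $p_k$ with the ratios of the other weights fixed. This parameter equals $w_k^*$ at $q^*$ and $1$ at $p_k$, so
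\begin{equation}\label{eq:g}
 g(w_k^*)=\frac{\|\eta(p_k)-\eta(q^*)\|^2}{(1-w_k^*)^2}.
\end{equation}

\section{Stability analysis for general $K$}\label{sec:stability}

Put $v_k=\eta(p_k)-\eta(\hat q)$, so that $\sum_k w_kv_k=0$. In this section $x\neq0$, and $o(\cdot)$ refers to the limit $\w\to\w^*$.

\subsection{Behavior of $\gamma_k$}

\begin{lemma}\label{lem:gamma}
We have $\gamma_k=-\ip{x}{v_k}+o(\|x\|)$. Moreover, there is $\rho>0$ such that $\max_k\gamma_k\ge\rho\|x\|$ and $\min_k\gamma_k\le-\rho\|x\|$ for all $\w$ near $\w^*$.
\end{lemma}

\begin{proof}
Substitute (\ref{eq:D}) into (\ref{eq:alg}), and use (\ref{eq:legendre}) at $\hat q$ and then (\ref{eq:orth}). This gives the identity, also noted in \cite{akaho2019},
\begin{equation}\label{eq:exact}
 \gamma_k=(\theta(q)-\theta(\hat q))\cdot v_k=(\theta(q^*)-\theta(\hat q))\cdot v_k .
\end{equation}
The first claim follows because $\partial\theta/\partial\eta$ is the metric. By Assumption~\ref{as:pos}, $\eta(q^*)$ is in the relative interior of the convex hull of the $\eta(p_k)$. Hence, for a fixed small $\rho$ and all $\w$ near $\w^*$, both vectors $\pm2\rho x/\|x\|$ are convex combinations of the $v_k$. So $\ip{x}{v_k}$ is at least $2\rho\|x\|$ for one index and at most $-2\rho\|x\|$ for another, and the second claim follows from the first.
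\end{proof}

\subsection{The condition for local stability}

We now state the main theorem. Its last assertion is \cite[Theorem~8]{akaho2019}.

\begin{theorem}\label{th:main}
Let
\[
 V=\sum_k w_k^*\|\eta(p_k)-\eta(q^*)\|^2,\qquad \mu=\max_k w_k^*(1-w_k^*)g(w_k^*).
\]
Then $V\le(K-1)\mu$, and Algorithm A($K$) is locally stable whenever $f'(0)V<2$. In particular, it is locally stable if
\begin{equation}\label{eq:bound}
 f'(0)<\frac{2}{K\max_k w_k^*(1-w_k^*)g(w_k^*)}.
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{eq:g}), $V=\sum_k w_k^*(1-w_k^*)^2g(w_k^*)\le\mu\sum_k(1-w_k^*)=(K-1)\mu$.

Put $h_k=(f(\gamma_k)-1)/Z$. Since $\sum_kw_kv_k=0$, the step is exactly
\begin{equation}\label{eq:step}
 s=x^+-x=\sum_k w_k^+v_k=\sum_k w_kh_kv_k .
\end{equation}
Since $f$ is strictly increasing, $h_k$ has the sign of $\gamma_k$, and $m=\max_k|h_k|$ is attained where $\gamma_k$ is largest or smallest. Keeping only that term, we get from Lemma~\ref{lem:gamma}
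\begin{equation}\label{eq:A}
 A:=\sum_k w_kh_k\gamma_k\ \ge\ \rho\,m\|x\|\min_k w_k\ >\ 0 .
\end{equation}
Therefore the first claim of the lemma gives
\[
 \ip{x}{s}=-A+o(m\|x\|)=-(1+o(1))A .
\]
As $\gamma_k\to0$ and $Z\to1$, we have $h_k=(f'(0)+o(1))\gamma_k$. By the Cauchy--Schwarz inequality,
\[
 \|s\|^2\le\Bigl(\sum_k w_kh_k^2\Bigr)\Bigl(\sum_k w_k\|v_k\|^2\Bigr)=(f'(0)V+o(1))A .
\]
Thus
\begin{equation}\label{eq:descent}
 \|x^+\|^2-\|x\|^2=2\ip{x}{s}+\|s\|^2\le(f'(0)V-2+o(1))A,
\end{equation}
which is negative near $\w^*$ when $f'(0)V<2$.
\end{proof}

\section{Discussion}

The proof of the theorem is complete. We add remarks on (1) related gradient methods, (2) the way the perturbation is measured, and (3) the optimality of the factor $K-1$.

\subsection{Relation to gradient methods}

By (\ref{eq:exact}), $-\gamma_k$ is the derivative of $D(\hat q,q)$ in the direction $v_k$; the link with the gradient is pointed out in \cite{akaho2019}. The choice $f(\gamma)=e^{c\gamma}$ gives the exponentiated gradient method \cite{kivinen1997}. The choice $f(\gamma)=1+c\gamma$ near zero gives the Cauchy-Simplex method of Chok and Vasil \cite{chok2025}. In the latter case $A$ is $c$ times the weighted variance of the gradient, which they use to prove descent of the continuous-time flow.

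Local convergence of such updates is often studied through the eigenvalues of the Jacobian, as Bauer et al.~\cite{bauer1997} did for a variant of the EM algorithm. For the map $\w\mapsto\w^+$, that test is inconclusive when $f'(0)=0$ or when the $\eta(p_k)$ are affinely dependent, since $1$ is then an eigenvalue. The proof above includes both cases.

\subsection{On the measure of perturbation}\label{sec:norm}

Estimate (\ref{eq:descent}) also gives stability in a form that does not depend on any choice of norm.

\begin{proposition}
Suppose $f'(0)V<2$ and the initial weights are close enough to $\w^*$. Then the distance of the iterates from $\w^*$ stays within a constant multiple of its initial value, and the iterates converge to a weight vector of $q^*$. This vector is $\w^*$ if the $\eta(p_k)$ are affinely independent.
\end{proposition}

\begin{proof}
Write $|\cdot|_1$ for the $\ell_1$-norm. By (\ref{eq:A}) and (\ref{eq:descent}), there are $r,\kappa>0$ such that on the ball $|\w-\w^*|_1\le r$ the inequalities of Lemma~\ref{lem:gamma} hold, $Z\le2$, and $\|x\|^2-\|x^+\|^2\ge2\kappa m\|x\|$. The last inequality gives $\|x\|-\|x^+\|\ge\kappa m$, which is also true if $x=0$. On the other hand, $w_k^+-w_k=w_k(h_k-\sum_lw_lh_l)$ gives $|\w^+-\w|_1\le2m$.

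Hence an update from this ball does not increase $|\w-\w^*|_1+2\|x\|/\kappa$. This quantity is at most a constant times $|\w-\w^*|_1$, and if it is initially at most $r$, the iterates never leave the ball. The successive values of $m$ then have a finite sum, so the weights converge. Finally, $2m\ge f(\rho\|x\|)-1$ forces $x\to0$.
\end{proof}

The decrease in a single step, however, does depend on the norm. For the Euclidean norm of the weights it can fail at every positive learning rate, so the theorem of \cite{akaho2019} cannot be read in that norm. To see this, consider Gaussian distributions with identity covariance, where $\theta=\eta$ is the mean and the metric is the identity matrix. Take the means
\[
 p_1=(1,-3),\quad p_2=(-2,5),\quad p_3=(0,1),\quad q=q^*=(0,0),
\]
so that $\w^*=(\frac12,\frac14,\frac14)$. For $\w-\w^*=\epsilon(-1,-1,2)$ we have $x=(\epsilon,0)$ and
\[
 \w^+-\w=f'(0)\,\epsilon\,(-\tfrac12,\tfrac12,0)+o(\epsilon).
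\]
The squared Euclidean distance to $\w^*$ therefore grows from $6\epsilon^2$ to $(6+f'(0)^2/2+o(1))\epsilon^2$.

\subsection{Optimality of the factor $K-1$}

Theorem~\ref{th:main} allows $K-1$ in place of $K$ in (\ref{eq:bound}). For $K=2$ this recovers the separate two-point bound \cite[Theorem~4]{akaho2019}.

No smaller factor works. In the same Gaussian family on $\mathbb{R}^{K-1}$, with standard basis $e_1,\ldots,e_{K-1}$, take $p_1=e_1$, $p_2=-e_1$, and $p_k=e_1/\delta+e_{k-1}$ for $k\ge3$. Let $w_k^*=\delta^2$ for $k\ge3$ and $w_1^*=w_2^*$, and let $q=q^*=\sum_kw_k^*p_k$. As $\delta\to0$, we have $q^*\to0$, $\mu\to1$ and
\[
 C:=\sum_kw_k^*\ip{e_1}{p_k-q^*}^2\to K-1 .
\]
For fixed $\delta$ and $x=\epsilon e_1$, Eq.~(\ref{eq:step}) gives $\ip{e_1}{x^+}=(1-f'(0)C)\epsilon+o(\epsilon)$, so (\ref{eq:stable}) fails if $f'(0)>2/C$. For any $0<L<K-1$ and small enough $\delta$, some such learning rate satisfies $f'(0)<2/(L\mu)$.

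\section{Concluding remarks}

We derived the local stability theorem of \cite{akaho2019} from a single estimate of the squared error. The argument shows that any learning rate below $2/V$ suffices, where $V$ is the weighted variance of the basis points in the Fisher metric at the projection. Convergence from distant initial weights, and projections on the boundary of the convex hull, are not treated here.

\end{document}
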